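# Covering Numbers and the Minimum Energy of Deterministic In-Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of $n$ sensors must minimize the average of their convex Lipschitz costs, and it spends one unit of energy per bit per hop. In fixed dimension, the quantized incremental method of Rabbat and Nowak reaches a fixed accuracy with $O(n\log n)$ bits by passing an estimate around a cycle. This paper asks: *must the energy per sensor grow, and how does the answer depend on the network?* We consider deterministic algorithms with worst-case guarantees. They may use unlimited interaction, local memory and overhearing, but may not signal through silence or timing. On a cycle, we prove that $\Omega(n\log n)$ bits are needed for every fixed accuracy that cannot be reached without communicating. For a general network, let $W$ be the sum, over radii $r$ up to the diameter, of the number of $r$-hop balls needed to cover it. Averaging bounded $d$-dimensional data to coordinatewise accuracy $\epsilon$ takes $\Theta(d(W+n\log(1/\epsilon)))$ bits. This holds on every connected network when $\epsilon\le c/\log n$, and for all $\epsilon$ below a constant when balls of equal radius have comparable sizes. On the latter networks, convex optimization in fixed dimension to a sufficiently small fixed accuracy takes $\Theta(W)$ bits. As a consequence of the cycle bound, deterministic $p$-pass streaming algorithms for approximate majority need $\Omega((\log n)/p)$ bits of memory.

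**Index Terms**

Distributed optimization, sensor networks, communication complexity, quantization, energy-accuracy tradeoff.

## I. Introduction

Communication dominates the energy budget of a wireless sensor network, so it is natural to compute an estimate inside the network instead of collecting the data. Rabbat and Nowak [1] asked how much energy this saves. They showed that an incremental subgradient method, run around a cycle with $O(\log n)$-bit messages, reaches a fixed accuracy with $O(n\log n)$ bit-hops. They closed by asking about other routing structures, and pointed to overhearing and unreliable links as further issues. Their result does not say how little energy could suffice.

To see the difficulty, suppose that $n$ sensors on a cycle hold numbers in $[-1,1]$, and we want the average to within $0.1$. Three approaches come to mind.

1) Forward every rounded number to a sink. This takes order $n^2$ bit-hops.
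2) Pass along the exact running sum of the rounded numbers. This takes order $n\log n$ bit-hops.
3) Merge short, rounded averages of neighboring arcs in a hierarchy. Rounding errors now accumulate, and each of the $\log n$ levels uses a constant fraction of the links again.

It is not obvious that a cleverer scheme must fail. If the cycle is split between two parties, a constant number of bits solves the problem. Two-party arguments therefore cannot exclude a constant load on every link.

We prove that the second approach is optimal up to a constant factor. More generally, on a cycle, every deterministic algorithm that improves by a fixed amount on the best guess made without communication needs $\Omega(n\log n)$ bits. We then treat general networks. The governing quantity is

$$W=\sum_{r=0}^{D}N(r), \tag{1}$$

where $D$ is the diameter and $N(r)$ is the least number of $r$-hop balls that cover the network. One spanning tree achieves energy $O(W)$ at fixed dimension and accuracy. No deterministic algorithm does better once the required error is below a threshold, which is a constant for networks of uniform growth and inverse polylogarithmic in $n$ for all networks.

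Work on the communication complexity of convex optimization has concentrated on accuracy, dimension and rounds [2]–[4]. Topology-dependent lower bounds for function computation mostly combine bounds for individual cuts [5]–[8]. The classical $\Omega(n\log n)$ bounds for rings concern exact computation by nodes that are anonymous or do not know the ring size [9], [10]. Our nodes know the whole network.

The closest results come from streaming. Wang [11], building on Ajtai et al. [12], proved that deterministic *one-pass* counting with additive error $n/3$ needs $\Omega(\log n)$ bits of memory. Braverman et al. [13] proved a multi-pass bound, valid even with randomization, for the much smaller error $O(\sqrt n)$. We know of no earlier bound of this strength for interactive algorithms with error proportional to $n$.

We borrow three ideas. Labeling a state by the least count consistent with it comes from [11], [12]. Averaging over cuts drawn from a metric embedding comes from [7]. Lemma 4 is a version of the converse for priority encoding and multilevel diversity coding [14], [15]. What is new is a martingale argument showing that a correct algorithm must track fluctuations of the data at many scales at once, and a geometric construction that makes these costs add up on an arbitrary graph.

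Section II states the model. Section III gives the algorithm and Section IV the lower bounds. Section V draws the consequences for optimization, and Section VI treats an example. Section VII discusses practical issues, and Section VIII concludes. The main proofs are in the appendix.

## II. Problem Statement and Assumptions

The network is a connected graph $G$ on a set $\mathcal V$ of $n\ge2$ nodes, with a designated sink $o$. All nodes know $G$. We write $B(v,r)$ for the ball of radius $r$ in hop distance. Logarithms are base 2, and $c,C$ denote positive constants, absolute unless stated otherwise. We assume the following.

(A1) The set $\Theta\subset\mathbb R^d$ is the Euclidean ball of diameter 1 centered at the origin. Node $v$ holds a convex function $f_v$ on $\Theta$ with subgradients of norm at most 1.

(A2) Words are sent on *channels*. A channel is either a link or a node together with all its neighbors. Every member of a channel hears what is sent on it.

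(A3) An algorithm runs for a fixed finite number of rounds. In each round, on each channel, one member sends a word from a prefix-free set. The speaker and the set are determined by the round number and the earlier words on that channel. The set may consist of the empty word alone. The word is a measurable function of the speaker's data and of everything it has heard in earlier rounds. At the end, the sink computes an output.

The energy of an algorithm is the total length of all words, maximized over the data. Assumption (A3) allows variable-length messages and adaptive schedules, and it covers the algorithm of [1]. It prevents silence and timing from carrying free information.

Let $\mathcal E_{\rm opt}(G,d,\epsilon)$ be the least energy with which the sink can always output $\hat\theta\in\Theta$ satisfying

$$f(\hat\theta)\le\min_\Theta f+\epsilon,\qquad f=\frac1n\sum_v f_v .$$

Let $\mathcal E_{\rm avg}(G,d,\epsilon)$ be the least energy needed to find every coordinate of the mean of data $x_v\in[-1,1]^d$ to within $\epsilon$.

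We need one more graph parameter. Put

$$V(r)=\min_v|B(v,r)|,\qquad W^*=\sum_{r=0}^D\frac n{V(r)},\qquad \rho=\frac W{W^*}.$$

We have $W\ge N(0)=n$ and $V(r)\ge r+1$ for $r\le D$. A maximal packing gives $N(2r)\le n/V(r)$. Hence

$$\frac1{1+\ln n}\le\rho\le2 .$$

If balls of equal radius differ in size by at most a factor $K$, then $N(r)\ge n/(KV(r))$, so $\rho\ge1/K$. We say that such networks have *uniform growth* when $K$ is a constant. Vertex-transitive graphs and rectangular grids are examples.

## III. A Quantized Algorithm on a Farthest-First Tree

We build the routing tree by farthest-first traversal [16]. Start with $T_0=\{o\}$. At step $i$, choose a node farthest from $T_{i-1}$, say at distance $L_i\geq 1$. Join it by a shortest path $\gamma_i$ to the earliest $T_j$ from which its distance is $L_i$. Adding $\gamma_i$ to $T_{i-1}$ gives $T_i$. Stop when the tree spans the network.

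Write $\gamma_i(s)$, $0\le s\le L_i$, for the nodes of the path, starting from the tree. The lengths $L_i$ are nonincreasing, they sum to $n-1$, and

$$\operatorname{dist}(\gamma_i(s),T_{i-1})=s. \tag{2}$$

For a tree link $e$, let $n_e$ be the number of nodes that it separates from the sink. Set

$$\Lambda=\sum_iL_i\,(1+\lfloor\log L_i\rfloor).$$

*Lemma 1:* We have $W/4\le\Lambda\le8W$ and $\sum_e\log(2n_e)\le31W$.

To average, each node rounds its data toward zero to multiples of $\epsilon$, and the resulting integers are added exactly along the tree.

To optimize, put $K=\lceil4/\epsilon^2\rceil$, $\delta=\epsilon/4$ and $\theta_1=0$. Let $[\cdot]$ denote coordinatewise rounding toward zero to multiples of $\delta/\sqrt d$. In iteration $k$, the sink sends $\vartheta_k=[\theta_k]$ down the tree. Each node picks $g_{v,k}\in\partial f_v(\vartheta_k)$, and the vectors $[g_{v,k}]$ are added exactly on the way back. With $\mathcal P_\Theta$ the projection onto $\Theta$, the sink sets

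$$\theta_{k+1}=\mathcal P_\Theta\big(\theta_k-\hat g_k/\sqrt K\big),\qquad \hat g_k=\frac1n\sum_v[g_{v,k}].$$

The output is the mean of $\vartheta_1,\dots,\vartheta_K$.

*Theorem 1:* Under (A1)–(A3), for every connected $G$ and $0<\epsilon\le1/2$,

$$\mathcal E_{\rm avg}\le Cd\Big(W+n\log\frac1\epsilon\Big),\qquad \mathcal E_{\rm opt}\le\frac{Cd}{\epsilon^2}\Big(W+n\log\frac d\epsilon\Big).$$

Aggregation along a tree is standard. The substance of the paper is that interaction cannot improve on it.

## IV. Lower Bounds for Interactive Algorithms

On a cycle, even the crudest approximation is expensive.

*Theorem 2:* Fix $0<\alpha<\beta<1$, and give one bit to each node of an $n$-cycle. Suppose that an algorithm satisfying (A2)–(A3) outputs "high" whenever the fraction of ones is at least $\beta$, and "low" whenever it is at most $\alpha$. Then its energy is at least $c\,n\log n$ for all $n\ge n_0$, where $c$ and $n_0$ depend only on $\alpha$ and $\beta$.

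Our main result covers every topology.

*Theorem 3:* Under (A2)–(A3), for every connected $G$, every $d\geq1$ and every $0<\epsilon\le c\rho$,

$$\mathcal E_{\rm avg}(G,d,\epsilon)=\Theta\Big(d\Big(W+n\log\frac1\epsilon\Big)\Big),$$

with absolute implied constants. Moreover, $\mathcal E_{\rm avg}\ge d(n-1)\log(1/(2\epsilon))$ for every $\epsilon\le1/4$.

The two proofs share one mechanism. The messages crossing the boundary of a set of nodes determine the least sum of the data inside that is consistent with them. When a set is subdivided, the total gap between the true sums and these least sums can only shrink. Its fluctuations over all levels of subdivision therefore have a bounded sum of squares. We choose data with small independent fluctuations at many scales, and conclude that the least sums must follow them. Finally, an entropy inequality shows that the scales must be paid for separately, although they use the same links.

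The condition $\epsilon\le c\rho$ cannot be weakened by more than a constant factor in general. Take a clique containing the sink, and attach a path holding a fraction $\mu=(\log n)^{-1/2}$ of the nodes. Then $W\asymp n\sqrt{\log n}$ and $\rho\asymp\mu$. At accuracy $2\mu$, the path can be ignored, and $O(dn\log\log n)$ bits suffice.

## V. The Energy-Accuracy Tradeoff

*Corollary 1:* Assume (A1)–(A3).

1) On the $n$-cycle, for fixed $d$ and every fixed $0<\epsilon<1/2$, we have $\mathcal E_{\rm opt}=\Theta(n\log n)$. For $\epsilon\ge1/2$, no communication is needed.
2) On every connected network, $\mathcal E_{\rm opt}\ge cW$ if $\epsilon\le c\rho^2$, and $\mathcal E_{\rm opt}\ge cdW$ if $\epsilon\le c\rho^2/d$.

In particular, on networks of uniform growth, $\mathcal E_{\rm opt}=\Theta(W)$ for fixed $d$ and every sufficiently small fixed $\epsilon$.

*Proof:* For part 1, the output $0$ has error at most $1/2$. If $\epsilon<1/2$, choose $\mu\in(2\epsilon,1)$ and take $f_v(\theta)=-s_v\theta(1)$ with $s_v=\pm1$. Whenever the mean of the $s_v$ has absolute value at least $\mu$, its sign is the sign of $\hat\theta(1)$. Theorem 2 now applies. The upper bound follows from Theorem 1, since $N(r)=\lceil n/(2r+1)\rceil$.

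For part 2, take $f_v(\theta)=\frac12\|\theta-x_v/(2\sqrt d)\|^2$. An $\epsilon$-minimizer gives each coordinate of the mean to within $\sqrt{8d\epsilon}$, and Theorem 3 applies. Placing scalar data on the first axis gives the bound without $d$. ■

Thus the $O(n\log n)$ bound of [1] is optimal for cyclic routing. It is not optimal for the random geometric graphs that motivated it. Suppose the communication radius is at least a sufficiently large multiple of $\sqrt{(\log n)/n}$. With high probability, every cell of a grid whose side is about a third of the radius is occupied. Then $N(r)=O(1+n/r^2)$ for $r\ge1$, and $W=O(n)$. By Theorem 1 and the last statement of Theorem 3, the minimum energy is $\Theta(n)$ at fixed dimension and small fixed accuracy. Restricting such a network to the links of a Hamilton cycle costs a factor $\Theta(\log n)$.

We can also compare with centralized processing on any network. Let $\bar h$ be the mean distance from the other nodes to the sink. Forwarding even one bit from each costs $(n-1)\bar h$. By (2) and the inequality $L!\ge L^{L/2}$,

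$$W\le4\Lambda\le8\sum_{v\ne o}\log\big(2\operatorname{dist}(v,o)\big)\le8n\log(2\bar h).$$

At fixed dimension and accuracy, in-network processing therefore saves an unbounded factor whenever $\bar h\to\infty$.

## VI. Example: Robust Estimation Along a Corridor

Consider sensors on a $w\times\ell$ grid with $w\le\ell$, as along a road or pipeline. They hold readings in $[-1/2,1/2]$ and compute a Huber location estimate with threshold 1. On this range, the Huber loss is the quadratic loss used in Corollary 1.

The network has uniform growth, and

$$N(r)\asymp1+\frac{n}{(r+1)\min\{r+1,w\}}.$$

At a sufficiently small fixed accuracy, the minimum energy is therefore

$$\Theta\Big(n+\frac{n\log n}{w}\Big).$$

Bounded energy per sensor is possible exactly when the corridor is $\Omega(\log n)$ sensors wide.

The absolute loss, which defines the median, is linear on $\Theta$ when the readings are $\pm1/2$. On a single line of sensors, Theorem 2 shows that minimizing it costs $\Omega(n\log n)$ bits at every fixed accuracy below $1/2$.

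## VII. Discussion of Practical Issues

### A. Imperfect Transmission

A link that serves many nodes must be very reliable. Such a link already carries a long word, so the necessary protection is cheap.

*Proposition 1:* Suppose that every link flips each bit independently with a fixed probability $p<1/2$. For $\epsilon\leq1/2$, expected optimization error $\epsilon$ is achievable with energy $C_p\,\epsilon^{-2}d\,(W+n\log(d/\epsilon))$, where $C_p$ depends only on $p$. No acknowledgments are needed.

### B. Overhearing, Memory and Randomization

The lower bounds allow broadcast channels and unlimited memory, whereas the algorithm uses only tree links. In the regimes where the bounds match, overhearing and memory can save at most a constant factor.

Determinism is essential. With shared randomness, a stochastic subgradient method can visit $O(\epsilon^{-2})$ sampled nodes. It reaches expected error $\epsilon$ with $O(D)$ bit-hops at fixed $d$ and $\epsilon$.

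A streaming algorithm with $p$ passes and $s$ bits of memory can be run around a cycle with energy $psn$. Theorem 2 therefore gives the following multi-pass counterpart of [11].

*Corollary 2:* Fix $0<\alpha<\beta<1$. Any deterministic $p$-pass algorithm that distinguishes $n$-bit strings with at most $\alpha n$ ones from those with at least $\beta n$ ones uses $\Omega((\log n)/p)$ bits of memory. This holds even if it is told its position in the stream for free.

## VIII. Conclusion

Under the stated conditions on accuracy, the minimum energy of deterministic in-network optimization grows with the network as the sum of its covering numbers. For averaging, the characterization is also tight in dimension and accuracy.

For general convex costs, our upper and lower bounds match only in their dependence on the network. We have not determined the energy on irregular networks when $\epsilon$ is much larger than $\rho$. We have also made no attempt to optimize latency or constants.

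## Appendix

### A. The Tree and the Upper Bounds

*Proof of Lemma 1:* Let $r$ range over $1,2,4,\dots$, and put $\tau(r)=\sum_{i:L_i\ge r}L_i$. Then $\Lambda=\sum_r\tau(r)$. Let $X_r$ consist of the nodes $\gamma_i(r),\gamma_i(2r),\dots$ on all paths with $L_i\ge r$. It has between $\tau(r)/(2r)$ and $\tau(r)/r$ elements. By (2), they are at least $r$ apart.

For $r\ge4$, this gives $\sum_{r/4\le r'<r/2}N(r')\ge\tau(r)/8$. Also $\tau(1)+\tau(2)\le2N(0)$. Hence $\Lambda\le8W$.

Every node is within $r-1$ of the sink or of a path of length at least $r$. It is therefore within $2r-2$ of $X_r\cup\{o\}$. Thus $N(r')\le1+\tau(r)/r$ for $2r-2\le r'<4r-2$. Summing gives $W\le D+1+2\Lambda\le4\Lambda$.

If $\gamma_i$ is attached to $T_j$ with $j\ge1$, it starts on $\gamma_j$ outside $T_{j-1}$. Its endpoint was more than $L_i$ from $T_{j-1}$, so $L_j>L_i$. Path lengths thus increase strictly toward the sink. Each node's route uses fewer than $r^2$ links from paths shorter than $r$, so the sum of $n_e$ over these links is at most $nr^2$. Consequently,

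$$\#\{e:n_e\ge r^3\}\le\tau(r)+n/r .$$

Summing over $r$ gives $\sum_e(1+\lfloor\log_8n_e\rfloor)\le\Lambda+2n$. Hence $\sum_e\log(2n_e)\le3\Lambda+7n\le31W$. ■

*Proof of Theorem 1:* For averaging, link $e$ carries $d$ integers of magnitude at most $n_e/\epsilon$. For optimization, it carries $2d$ integers of magnitude at most $n_e\sqrt d/\delta$ per iteration. Lemma 1 gives both energy bounds.

Rounding toward zero does not increase norms, so $\vartheta_k\in\Theta$ and $\|\hat g_k\|\le1$. Let $\theta^*$ be a minimizer, and let $g_k=n^{-1}\sum_vg_{v,k}$. Then

$$f(\vartheta_k)-f(\theta^*)\le\langle g_k,\vartheta_k-\theta^*\rangle\le\langle\hat g_k,\theta_k-\theta^*\rangle+\delta+\|g_k-\hat g_k\|. \tag{3}$$

The last term is at most $\delta$. Expanding $\|\theta_{k+1}-\theta^*\|^2$ and telescoping gives $\sum_k\langle\hat g_k,\theta_k-\theta^*\rangle\le\sqrt K$. By convexity, the error is at most $K^{-1/2}+2\delta\le\epsilon$. ■

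*Proof of Proposition 1:* On a binary symmetric channel, $b$ bits can be sent with error probability at most $\eta$ in $C_p(b+\log(1/\eta))$ uses [17]. Take $\delta=\epsilon/12$, and use $\eta=\delta/n_e$ on link $e$. This changes the energy by a factor depending only on $p$.

Replace a decoded vector by zero if it lies outside $\Theta$ on the way down, or has norm greater than $n_e$ on the way up. Then $\|\hat g_k\|\le1$ still holds. Each decoding failure on $e$ changes $n\hat g_k$ by at most $2n_e$. Let $g_k$ still denote the mean subgradient at the correct point $\vartheta_k$. Then $\mathbb E\|g_k-\hat g_k\|\le5\delta$, and (3) gives expected error at most $K^{-1/2}+6\delta\le\epsilon$. ■

### B. Three Properties of Transcripts

Fix an algorithm with energy $\mathcal E$. The *transcript* $\Pi_e$ of channel $e$ is the concatenation of the words sent on it. By (A3), its possible values form a prefix-free set. For any data distribution, therefore,

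$$\sum_eH(\Pi_e)\le\mathcal E. \tag{4}$$

Similarly, the joint transcript of all channels takes at most $2^{\mathcal E}$ values.

A channel *crosses* $S\subseteq\mathcal V$ if it has members both inside and outside $S$. Write $x'\sim_Sx$ if the data $x'$ agree with $x$ outside $S$, produce the same transcripts on all channels crossing $S$, and produce the same output. Define, coordinatewise,

$$\phi_S(x)=\inf_{x'\sim_Sx}\ \sum_{v\in S}x'_v .$$

For a partition $\mathcal P$, let $\phi_{\mathcal P}$ be the function on $\mathcal V$ equal to $\phi_S/|S|$ on each cell $S$. Let $Q_{\mathcal P}$ be the orthogonal projection that averages over cells. Clearly $\phi_{\mathcal P}\le Q_{\mathcal P}x$.

*Lemma 2:*

1) If $o\notin S$, then $\phi_S$ is determined by the transcripts crossing $S$. If $o\in S$, it is determined by these transcripts and the output.
2) If $\mathcal P'$ refines $\mathcal P$, then $Q_{\mathcal P}\phi_{\mathcal P'}\ge\phi_{\mathcal P}$.

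*Proof:* Given the crossing transcripts, we can simulate the nodes of $S$ on any proposed data. By induction on rounds, the proposed data reproduce these transcripts exactly when the simulated nodes send the recorded words. In that case, all nodes outside $S$ behave as before. This proves part 1.

Suppose that $S$ is partitioned into sets $S_i$, and that $x^i\sim_{S_i}x$ for each $i$. Let $x'$ equal $x^i$ on each $S_i$, and $x$ outside $S$. By the same induction, nodes in $S_i$ behave under $x'$ as under $x^i$, and nodes outside $S$ behave as under $x$. Thus $x'\sim_Sx$. Taking infima gives $\phi_S\le\sum_i\phi_{S_i}$. ■

*Lemma 3:* Suppose that the data lie in $[-1,1]^d$. Suppose also that data with the same output have means within $3\epsilon$ in every coordinate. Let $\mathcal P_0=\{\mathcal V\},\mathcal P_1,\dots$ be successively finer partitions, with projections $Q_i$, and put $e_i=Q_ix-\phi_{\mathcal P_i}$. Then

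$$\sum_{i\ge1}\|(Q_i-Q_{i-1})e_i\|^2\le12\epsilon dn .$$

*Proof:* All entries of $e_i$ lie in $[0,2]$. By Lemma 2, $u=Q_{i-1}e_i$ satisfies $0\le u\le e_{i-1}$. Also $\|u\|_1=\|e_i\|_1$. Hence

$$\|e_{i-1}\|^2-\|u\|^2\le4(\|e_{i-1}\|_1-\|e_i\|_1).$$

Put $\Psi(e)=4\|e\|_1-\|e\|^2\ge0$. The $i$th term of the sum equals $\|e_i\|^2-\|u\|^2$, which is at most $\Psi(e_{i-1})-\Psi(e_i)$. The sum is thus at most $4\|e_0\|_1\le12\epsilon dn$. ■

Now let the data be a function of random variables $Z_1,\dots,Z_J$. Let $t,t_1,t_2,\dots$ be i.i.d. indices, independent of the $Z_j$. Each index names a set of channels, whose joint transcript we denote by $\Pi(t)$. Put $Y_m=(t_l,\Pi(t_l))_{l\le m}$.

*Lemma 4:* For integers $1\le m_1\le\dots\le m_J$,

$$\sum_j\frac{I(Z_j;Y_{m_j}\mid Z_{<j})}{m_j}\le H(\Pi(t)\mid t).$$

*Proof:* Let $h(m,j)=H(\Pi(t)\mid t,Y_m,Z_{\le j})$, which is nonincreasing in $m$. By the chain rule,

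$$I(Z_j;Y_{m_j}\mid Z_{<j})=\sum_{m=0}^{m_j-1}\big(h(m,j-1)-h(m,j)\big).$$

Let $U$ be uniform on $[0,1)$, and put $m_0=0$. The $j$th term of the claimed sum equals

$$\mathbb E\big[h(\lfloor Um_j\rfloor,j-1)-h(\lfloor Um_j\rfloor,j)\big]\le\mathbb E\big[h(\lfloor Um_{j-1}\rfloor,j-1)-h(\lfloor Um_j\rfloor,j)\big].$$

These bounds telescope to at most $h(0,0)$. ■

### C. The Cycle

*Proof of Theorem 2:* Identify node $v$ with the arc $[v/n,(v+1)/n)$ of a circle of length 1. Norms and inner products in this proof refer to Lebesgue measure. Take $n$ large, and set

$$J=\lfloor\tfrac12\log n\rfloor,\qquad\gamma=\tfrac12\alpha(1-\beta),\qquad m=\lfloor\sqrt{\gamma J}\rfloor .$$

*The data.* Start with the constant function $p_0=\lceil\beta m\rceil/m$. For $i=1,\dots,J$, draw an independent fair sign for each dyadic arc of length $2^{1-i}$, and call the vector of these signs $Z_i$. On each arc where $p_{i-1}\notin\{0,1\}$, add the sign times $1/m$ on the first half and subtract it on the second half. Call the result $p_i$. Put $\xi_i=p_i-p_{i-1}$ and $p=p_J$.

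For any fixed signs, the values $p_i$ at a uniformly random point form a simple random walk, absorbed at 0 and 1. Its expected absorption time is at most $m^2/4$. So $\{0<p<1\}$ has measure at most $m^2/(4J)\le\gamma/4$.

Set $x_v=0$ if $p$ vanishes on the whole arc of $v$, and $x_v=1$ otherwise. Then $x\ge p$ and $\int p=p_0\geq\beta$, so the output is always "high".

*The cuts.* Let $t$ be a uniformly random link, and let it name the channels containing both its ends. Each channel is named by at most two links. By (4), $H(\Pi(t)\mid t)\le2\mathcal E/n$.

For $1\le j\le2J$, partition the cycle into arcs by cutting $t_1,\dots,t_{2^j}$. Use the trivial partition for $j=0$. Write $Q_j$ and $\phi_j$ for the associated objects. By Lemma 2, $\phi_j$ is a function of $Y_{2^j}$. The cell containing a given node has expected length at most

$$1/n+2/(2^j+1)\le3\cdot2^{-j}. \tag{5}$$

*Correlation with the data.* Put $u_j=\phi_j-Q_{j-1}\phi_j$, and set $u_j=0$ for $j\notin\{1,\dots,2J\}$. Since $Q_{j-1}\phi_j\ge\phi_{j-1}\ge0$, we have $\|u_j\|^2\le\|\phi_j\|^2-\|\phi_{j-1}\|^2$. Hence

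$$\sum_j\|u_j\|^2\le1. \tag{6}$$

The same monotonicity gives $\langle\phi_j-\phi_{j-1},1-p\rangle\ge-\langle u_j,p\rangle$. Therefore

$$\sum_j\langle u_j,p\rangle\ge\langle\phi_0,1-p\rangle-\langle\phi_{2J},1-p\rangle .$$

Correctness implies $\phi_0\ge\alpha$, so the first term on the right is at least $\alpha(1-p_0)\ge\gamma$.

For the second term, use $\phi_{2J}\le Q_{2J}x$. A cell with no multiple of $2^{-J}$ in its interior contributes only if $0<p<1$ on it. By (5), the other cells have expected total length at most $3\cdot2^{-J}$. The second term thus has expectation at most $\gamma/2$, and

$$\sum_{i,j}\mathbb E\langle u_j,\xi_i\rangle\ge\gamma/2. \tag{7}$$

*Matching the scales.* We claim that

$$\mathbb E\|(Q_j-Q_{j-1})\xi_i\|^2\le24\cdot2^{-|i-j|}/m^2. \tag{8}$$

For $j>i$, the function is bounded by $2/m$. It vanishes on cells of level $j-1$ with no multiple of $2^{-i}$ in their interior, so (5) proves the claim. For $j\le i$, the integral of $\xi_i$ over any arc is at most $2^{1-i}/m$ in absolute value, and $|\xi_i|\le1/m$. Each of the at most $2^j$ cells therefore contributes at most $2^{1-i}/m^2$ to $\|Q_j\xi_i\|^2$. This proves (8).

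Now $u_j=(Q_j-Q_{j-1})u_j$ and $J/m^2\le2/\gamma$. By (6), (8) and Cauchy–Schwarz, the terms of (7) with $j-i=l$ sum to at most $(48\cdot2^{-|l|}/\gamma)^{1/2}$ in absolute value. Choose an integer $s$, depending only on $\gamma$, so that all offsets $|l|>s$ together contribute at most $\gamma/4$. Then some $|l|\le s$ satisfies

$$\sum_i\mathbb E\langle u_{i+l},\xi_i\rangle\ge\gamma':=\frac{\gamma}{8s+4}.$$

*Information.* Let $\hat\xi_i=\mathbb E[\xi_i\mid Y_{2^{i+s}},Z_{<i}]$. Since $u_{i+l}$ is a function of $Y_{2^{i+s}}$, Cauchy–Schwarz and (6) give $\sum_i\mathbb E\|\hat\xi_i\|^2\ge\gamma'^2$.

By Pinsker's inequality and independence, the expected sum of the squared posterior means of the signs in $Z_i$ is at most $2I_i$, where $I_i=I(Z_i;Y_{2^{i+s}}\mid Z_{<i})$. Hence $\mathbb E\|\hat\xi_i\|^2\le4\cdot2^{-i}I_i/m^2$. Lemma 4 yields

$$\gamma'^2\le\frac{2^{s+2}}{m^2}\sum_i\frac{I_i}{2^{i+s}}\le\frac{2^{s+3}\mathcal E}{m^2n}.$$

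Since $m^2\asymp\log n$, the theorem follows. ■

### D. A Height Function on an Arbitrary Network

On a general graph, we need one family of cuts that works at all scales. We use the level sets of a Lipschitz function that is steep along all the long paths $\gamma_i$.

For $k\ge4$, let $R_k=2^{4^k}$ and $h_k=R_k^{3/4}$. A path $\gamma_i$ has *class* $k$ if $R_k^4\le L_i<R_k^{16}$. The *scales* of class $k$ are the powers of two $r$ with $R_k^{1/4}<r\le R_k^{1/2}$. There are $\sigma_k=4^{k-1}$ of them, and no scale belongs to two classes.

*Lemma 5:* There are a 2-Lipschitz function $\psi:\mathcal V\to\mathbb R$ and a family of *regions* with the following properties.

1) A region of class $k$ is a pair of balls $U^-=B(z,a)$ and $U^+=B(z,a+h_k)$, with $a+h_k\le3R_k$. Centers of class $k$ are at least $10R_k$ apart, and more than $4R_k$ from the sink.
2) For each scale $r$ of its class, a region contains a family of disjoint *blocks*. Each block $A$ has a *core* $A^\circ$. For some real $y$,
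$$A=U^+\cap\{|\psi-y|\le2r\},\qquad A^\circ=U^-\cap\{|\psi-y|\le r\}.$$
Moreover, $|A^\circ|\ge V(r/2)$ and $|A|\le2^{21}|A^\circ|$.
3) Let $M$ be the sum of $R_k\sigma_k$ over all regions, and let $b_r$ be the total number of blocks of scale $r$. Then
$$M/18\le\sum_rrb_r\le M,\qquad M\ge\Lambda/1920-2n .$$

*Proof: The function.* The *outer half* of $\gamma_i$ consists of the nodes $\gamma_i(s)$ with $s\ge L_i/2$. Begin with $\psi=0$ and $\lambda=1$, and process the classes in decreasing order. Suppose that $\psi$ is $\lambda$-Lipschitz on reaching class $k$, and write $R=R_k$.

On each outer half of class $k$, define $\psi'$ as follows. Start with $\psi'=\psi$ at its first node, and proceed in *runs* of $R$ steps, the last of which may be incomplete. Increase by $\lambda$ at each step of a run if $\psi'\le\psi$ at the start of that run. Otherwise, decrease by $\lambda$ at each step. Induction shows that $|\psi'-\psi|\le2\lambda R$. On outer halves of higher classes, put $\psi'=\psi$.

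Each $\gamma_i$ is a shortest path, so $\psi'$ is $\lambda$-Lipschitz on each new outer half. By (2), a new outer half is at distance at least $R^4/2$ from every other outer half considered so far. Thus $\psi'$ is $\lambda'$-Lipschitz on their union, with $\lambda'=\lambda(1+8R^{-3})$. Extend it to $\mathcal V$ by McShane's formula $\min_u\{\psi'(u)+\lambda'\operatorname{dist}(u,v)\}$, and replace $(\psi,\lambda)$ by $(\psi',\lambda')$.

Since $\prod_k(1+8R_k^{-3})<2$, the final function is 2-Lipschitz. Along every run, it is monotone with increments of magnitude between 1 and 2.

*The regions.* On each path of class $k$, select every tenth complete run, and take its first node $z$ as a center. This gives at least $L_i/(30R)$ centers. By (2), they have the separation required in part 1.

Discard the centers with $|B(z,4R)|>R^{5/4}$. These balls are disjoint, so at most $nR^{-5/4}$ centers of class $k$ are discarded. For each remaining center, choose $a\in\{2R,2R+h_k,\dots,3R-h_k\}$ with $|U^+\setminus U^-|\le R$. This is possible because there are $R^{1/4}$ disjoint candidate shells.

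A path of class $k$ satisfies $1+\lfloor\log L_i\rfloor\le64\sigma_k$. Paths belonging to no class contribute at most $1024n$ to $\Lambda$. Therefore

$$M\ge\frac{\Lambda-1024n}{1920}-n\sum_kR_k^{-1/4}\sigma_k\ge\frac\Lambda{1920}-2n .$$

*The blocks.* Fix a region, and let $u$ range over the $R$ nodes following $z$ on its run. Put

$$\nu(u,r)=|U^-\cap\{|\psi-\psi(u)|\le r\}| .$$

At each scale $r$ of the class, this set contains $B(u,r/2)$. Hence $\nu(u,r)\ge V(r/2)\ge r/2$. Call $(u,r)$ *good* if both of the following hold:

- $\nu(u,2r)\le2^{20}\nu(u,r)$;
- at most $20r$ nodes of $U^+\setminus U^-$ satisfy $|\psi-\psi(u)|\le2r$.

For fixed $u$, the function $\nu(u,\cdot)$ is nondecreasing and lies between $1$ and $R^{5/4}=2^{5\sigma_k}$. So the first condition fails for at most $\sigma_k/4$ scales. For fixed $r$, each shell node is counted for at most $4r+1\le5r$ nodes $u$. So the second condition fails for at most $R/4$ nodes. At least $R\sigma_k/2$ pairs are therefore good. For a good pair, the sets defined by $y=\psi(u)$ satisfy $|A|\le(2^{20}+40)|A^\circ|$.

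At each scale, choose a maximal family of good nodes whose heights differ pairwise by more than $4r$, and take the corresponding blocks. They are disjoint. Each chosen node excludes at most $9r$ nodes, and at most $R/(2r)+1\le R/r$ nodes are chosen. Summing over scales and regions proves part 3. ■

### E. Proof of Theorem 3

The upper bound is Theorem 1.

*A volume bound.* Fix the sink's data. The data of the other nodes that produce a given joint transcript form a product set, on which the output is constant. In each coordinate, the widths of its $n-1$ factors therefore sum to at most $2\epsilon n$. By the arithmetic–geometric mean inequality, the set occupies a fraction at most $(2\epsilon)^{d(n-1)}$ of the cube. Hence

$$\mathcal E\ge d(n-1)\log(1/(2\epsilon)).$$

It remains to prove $\mathcal E\ge cdW$. By the volume bound, we may assume that $W/n$ exceeds a large absolute constant. Lemmas 1 and 5 then give $M\ge cW$. It suffices to show that, for a small absolute constant $\eta>0$,

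$$\epsilon\le\eta^2M/W^*\quad\Longrightarrow\quad\mathcal E\ge cdM. \tag{9}$$

Round the output to multiples of $\epsilon$, so that Lemma 3 applies. Below, sums over $r$ range over the scales of classes that have regions.

*Step 1: The data.* For each block $A$, draw an independent standard Gaussian vector $g_A\in\mathbb R^d$. Put

$$\xi_r=\sum_{A\text{ of scale }r}\frac{g_A\mathbf 1_A}{\sqrt{|A|}},\qquad g=\kappa\sum_r\sqrt r\,\xi_r,\qquad\kappa^2=\frac{\eta n}{W^*}.$$

Each of the $d$ coordinates of $\xi_r$ has covariance $P_r$, the orthogonal projection onto the span of the block indicators of scale $r$. The data $x$ are obtained by clipping every entry of $g$ to $[-1,1]$.

Each entry of $g$ has variance at most

$$\kappa^2\sum_r\frac r{V(r/2)}\le\frac{4\kappa^2W^*}{n}=4\eta .$$

By Lemma 5, the variances sum to at most $\kappa^2dM$. Using $(|s|-1)_+^2\le s^4/16$ and the Gaussian fourth moment, we obtain

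$$\mathbb E\|x-g\|^2\le\eta\kappa^2dM. \tag{10}$$

*Step 2: Random cuts and their information.* Let $T$ be a sufficiently large power of two, and draw i.i.d. thresholds $t_1,t_2,\dots$ uniformly from $[-T,T]$. A threshold $t$ names the channels crossing $\{\psi\le t\}$. A channel has diameter at most 2, so it is named with probability at most $2/T$. Put $m_r=4T/r$. Lemma 4, applied from coarse scales to fine, and (4) give

$$\sum_rr\,I(\xi_r;Y_{m_r}\mid\xi_{>r})\le8\mathcal E .$$

For each region, independently choose a ball $U=B(z,a+l)$, with $l$ uniform on $\{0,\dots,h_k-1\}$. Let $\Gamma_k$ collect the transcripts crossing the balls of class $k$. A channel meets at most one region of this class, and crosses its ball for at most two values of $l$. Hence $H(\Gamma_k\mid\text{radii})\le2\mathcal E/h_k$.

For a scale $r$ of class $k$, let $\mathcal Y_r$ consist of $Y_{m_r}$, $\xi_{>r}$, all the radii, and $\Gamma_k$. The scales of class $k$ sum to at most $2R_k^{1/2}$. Therefore

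$$\sum_rr\,I(\xi_r;\mathcal Y_r)\le8\mathcal E+4\mathcal E\sum_kR_k^{-1/4}\le9\mathcal E. \tag{11}$$

*Step 3: Projections that detect the blocks.* For each power of two $r\le T$, let $\mathcal P_r$ be the partition generated by the first $m_r$ threshold sets and by the balls $U$ of all classes with $R_k\ge r$. These partitions become finer as $r$ decreases. Write $Q_r$ and $\phi_r$ for the associated objects, and put $e_r=Q_rx-\phi_r$.

Set $q=2^{40}$. If $r$ is a scale of class $k$, then $R_{k-1}<r<qr\le R_k$. Thus $\mathcal P_r$ and $\mathcal P_{qr}$ both use exactly the balls of classes at least $k$.

Call a region of class $k$ *intact* if no ball of a higher class splits its set $U^+$. This set has diameter at most $6R_k$ and meets at most one region of each higher class. The probability that it is split is therefore at most $\sum_{k'>k}6R_k/h_{k'}<1/2$.

Let $F$ be the union of the balls $U$ of the intact regions of class $k$. Define

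$$\Delta_r=\mathbf 1_F\,(Q_r-Q_{qr}).$$

Since $F$ is a union of cells of $\mathcal P_{qr}$, this is an orthogonal projection. It is independent of the data. Each cell of $\mathcal P_r$ inside $F$ is the intersection of a ball $U$ with a slab between consecutive thresholds. Such a cell avoids the sink, and every channel crossing it crosses $U$ or a threshold set. By Lemma 2, $\Delta_r\phi_r$ is a function of $\mathcal Y_r$.

The range of $\psi$ on $U$ has length at most $12R_k$. So $U$ contains in expectation at most $25R_k/r$ cells of $\mathcal P_r$ when its region is intact, and at most $25R_k/(qr)$ cells of $\mathcal P_{qr}$. Thus

$$\sum_rr\,\mathbb E\operatorname{rank}\Delta_r\le25M,\qquad\sum_rr\,\mathbb E\operatorname{rank}(\mathbf 1_FQ_{qr})\le25M/q. \tag{12}$$

Consider a block $A$ of scale $r$ and height $y$. Each of the intervals $(y-2r,y-r)$ and $(y+r,y+2r)$ misses the first $m_r$ thresholds with probability at most $e^{-2}$. With probability at least $1/4$, both are hit and the region is intact. In that event, a union of cells inside $F$ contains $A^\circ$ and is contained in $A$. It follows that

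$$\|\mathbf 1_FQ_r\mathbf 1_A\|^2/|A|\ge|A^\circ|/|A|\ge2^{-21}.$$

Summing over blocks gives $\mathbb E\operatorname{tr}(\mathbf 1_FQ_rP_r)\ge2^{-23}b_r$. By Lemma 5 and (12),

$$\sum_rr\,\mathbb E\operatorname{tr}(\Delta_rP_r)\ge\frac{2^{-23}M}{18}-\frac{25M}q\ge c_0M,\qquad c_0=2^{-28}. \tag{13}$$

*Step 4: Decoding.* From $\mathcal Y_r$, form

$$y_r=\frac1{\kappa\sqrt r}\,\Delta_r\Big(\phi_r-\kappa\sum_{r'>r}\sqrt{r'}\,\xi_{r'}\Big).$$

Since $\Delta_rQ_r=\Delta_r$, we can write $y_r=\Delta_r(\xi_r+\zeta_r)+z_r$, where

$$\zeta_r=\sum_{r'<r}\sqrt{r'/r}\;\xi_{r'},\qquad z_r=\frac{\Delta_r(x-g-e_r)}{\kappa\sqrt r}.$$

The vector $\zeta_r$ is independent of $\xi_r$, and its covariance is at most the identity.

Split the scales into 40 groups according to $\log r$ modulo 40. Within a group, the projections $Q_r-Q_{qr}$ are increments of one chain of partitions, which we start from $\{\mathcal V\}$. Apply orthogonality to $x-g$, and Lemma 3 to $e_r$. With (10) and the hypothesis of (9), this gives

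$$\sum_rr\,\mathbb E\|z_r\|^2\le\frac{80}{\kappa^2}\big(\eta\kappa^2dM+12\epsilon dn\big)\le1040\,\eta\,dM. \tag{14}$$

Also $\sum_rr\,\mathbb E\|\xi_r\|^2=d\sum_rrb_r\le dM$. Fix $\eta$ so that $\sqrt{1040\eta}\le c_0/2$. Then (12)–(14) and Cauchy–Schwarz yield

$$\sum_rr\,\mathbb E\langle\xi_r,y_r\rangle\ge\frac{c_0}2\,dM,\qquad\sum_rr\,\mathbb E\|y_r\|^2\le101\,dM .$$

Because $y_r$ is a function of $\mathcal Y_r$, another application of Cauchy–Schwarz gives

$$\sum_rr\,\mathbb E\big\|\mathbb E[\xi_r\mid\mathcal Y_r]\big\|^2\ge\frac{c_0^2}{404}\,dM .$$

Finally, suppose an observation leaves mean squared error $1-s$ for a standard Gaussian variable. By the Gaussian rate–distortion bound, it carries at least $-\frac12\log(1-s)\ge s/2$ bits about that variable. Applying this to the independent entries of the $g_A$ gives

$$I(\xi_r;\mathcal Y_r)\ge\tfrac12\,\mathbb E\big\|\mathbb E[\xi_r\mid\mathcal Y_r]\big\|^2 .$$

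Together with (11), this proves (9), and hence the theorem. ■
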